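# The Exact Delay Margin of Predictor-Based Extremum Seeking for Non-Quadratic Maps with Distinct Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gradient extremum seeking, distinct input delays can be compensated by a predictor built from a perturbation-based Hessian estimate. On a quadratic map, the averaged loop is then stable for delays of any length. This paper determines how much of that property survives when the map is not quadratic. For strongly concave maps with at least two inputs and gain-weighted curvature between $m$ and $L$, we obtain the exact worst-case delay margin for global stability in closed form. It is infinite if and only if $L\le 2m$. As $L/m\to\infty$, it is asymptotic to $1.7586\ldots/L$, only 12% more than the margin without a predictor. Below the margin, the averaged loop with a sufficiently fast filter is globally exponentially stable for all distinct delays, with constants independent of the dimension. Above it, some map that is exactly quadratic near its maximum admits a periodic orbit. Both conclusions transfer to the stochastic loop on arbitrarily long finite horizons.

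## I. Introduction

Extremum seeking control (ESC) optimizes an unknown map online by perturbing its input and demodulating its output. Its stability theory covers local [1] and semi-global [2] behavior, as well as stochastic perturbations [3]. Delays in the loop destabilize the basic algorithm unless they are compensated or the gain is reduced.

In [4], Oliveira, Krstić and Tsubakino compensate the delays with predictors in which an estimate replaces the unknown Hessian. In [5], a simpler predictor for distinct input delays is obtained from Artstein's reduction [6]. Silva, Pellanda and Oliveira [7] develop its stochastic version and emphasize that it places no restriction on the delays. Sequential predictors [8] and predictor-free designs [9], [10] also tolerate long delays, at the price of slower convergence. These results concern quadratic maps or are local.

For non-quadratic maps, Li, Zhu and Su [11] ask how large a delay predictor-free ESC can withstand, and give sufficient conditions as linear matrix inequalities. To our knowledge, the corresponding question has not been asked for the predictor. Linearization cannot answer it, because the predictor removes the delays from the linearized loop altogether.

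In this paper, we answer that question for the controller of [7]. If the gain-weighted curvature lies in $[m,L]$, the delay margin is

$$
D^*(m,L)=\begin{cases}\infty, & L\le 2m,\\[1mm] \dfrac{\arccos(-L/\rho)}{\sqrt{\rho^2-L^2}}, & L>2m,\end{cases}
\qquad
\rho=\frac{L-m+\sqrt{(L-m)(5L-m)}}{2}. \tag{1}
$$

The stability proof uses integral quadratic constraints and the homotopy argument of Megretski and Rantzer [12]. Such constraints were applied to optimization algorithms in [13], and to delayed momentum methods in [14]. To the classical sector, slope and Popov constraints [15], we add constraints that tie the predictor term to the time derivative of the gradient, since the same symmetric Hessian generates both. The counterexamples rotate in a plane, like the heavy-ball cycles of [16]. Taylor correction of a stale gradient also appears in asynchronous optimization [17].

## II. Preliminaries

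The Euclidean norm and inner product are $|\cdot|$ and $x\cdot x'$. For complex scalars, $x\cdot x'=\operatorname{Re}(\bar xx')$, and $j^2=-1$. We write $\|\cdot\|$ for the $\mathcal L_2$ norm, and $H^1$ for the space with norm $\|x\|_{H^1}^2=\|x\|^2+\|\dot x\|^2$. The $i$th unit vector is $e_i$.

The delays $D_1,\dots,D_n\ge0$ are known and constant. For an $\mathbb R^n$-valued signal $x$,

$$x^D(t)=[\,x_1(t-D_1)\ \cdots\ x_n(t-D_n)\,]^T .$$

Fix a positive diagonal gain $K$ and numbers $0<m<L$. The class $\mathcal Q(m,L)$ consists of the maps $Q\in C^4(\mathbb R^n)$ with

$$mI\le -K^{1/2}\,\nabla^2Q(\theta)\,K^{1/2}\le LI\quad\text{for all }\theta .$$

Each has a unique maximizer $\theta^*$, with value $y^*$.

## III. The Simplified Predictor on Non-Quadratic Maps

The closed loop of [7] is

$$
\begin{aligned}
y&=Q(\theta^D),\qquad \theta=\hat\theta+S(\eta),\qquad \dot{\hat\theta}=U,\\
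\dot U&=-cU+cK\Big(M(\eta^D)\,y+N(\eta^D)\,y\sum_{i=1}^n e_i\int_{t-D_i}^tU_i(\tau)\,d\tau\Big).
\end{aligned}\tag{2}
$$

With a common amplitude $a>0$, the signals are

$$S_i=a\sin\eta_i,\quad M_i=\tfrac2a\sin\eta_i,\quad N_{ii}=\tfrac{16}{a^2}\big(\sin^2\eta_i-\tfrac12\big),\quad N_{il}=\tfrac4{a^2}\sin\eta_i\sin\eta_l\ \ (i\ne l).$$

The phases are $\eta_i(t)=\omega\pi(1+\sin W^i_{\omega t})$. The $W^i$ are independent Wiener processes, started no later than $t=-\max_iD_i$.

We average over independent uniform phases; Theorem 2 justifies this. By Taylor's formula, the means of $M(\eta)Q(\vartheta+S(\eta))$ and $N(\eta)Q(\vartheta+S(\eta))$ are $\nabla Q(\vartheta)+O(a^2)$ and $\nabla^2Q(\vartheta)+O(a^2)$, locally uniformly in $\vartheta$. The sum in (2) equals $\hat\theta-\hat\theta^D$. Set

$$x=K^{-1/2}(\hat\theta-\theta^*),\qquad f(x)=y^*-Q(\theta^*+K^{1/2}x),\qquad \epsilon=1/c .$$

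Then $mI\le\nabla^2f\le LI$, and the averaged loop is

$$\epsilon\ddot x+\dot x=-\nabla f(x^D)-\nabla^2f(x^D)(x-x^D)+d, \tag{3}$$

where $d=O(a^2)$ on bounded sets of $(x,x^D)$.

We study (3) with $d$ as an external input, and measure the state by

$$\Psi(t)=|x(t)|^2+|\dot x(t)|^2+\sum_{i=1}^n\int_{t-D_i}^t\dot x_i(\tau)^2\,d\tau .$$

The right side of (3) is locally Lipschitz and grows at most linearly. Solutions with $\Psi(0)<\infty$ are therefore unique and global.

If $f$ is quadratic, $x^D$ cancels from (3). Otherwise, for frozen $x^D$, the state relaxes to $x^D-\nabla^2f(x^D)^{-1}\nabla f(x^D)$. Under long delays, this gradient scheme thus imitates the undamped Newton iteration, which need not converge globally.

The *delay margin* is the supremum of the $\bar D$ with the following property. For all sufficiently large $c$, system (3) with $d=0$ is globally asymptotically stable for every $Q\in\mathcal Q(m,L)$ and all $D_1,\dots,D_n\in[0,\bar D]$.

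## IV. Stability Analysis

**Theorem 1.** *For every $n\ge2$, the delay margin equals $D^*=D^*(m,L)$ in (1). More precisely:*

*(i) For each $\bar D<D^*$ there is $c^*(m,L,\bar D)$ such that the following holds for $c\ge c^*$. There are $C\ge1$ and $\lambda>0$, depending only on $(m,L,\bar D,c)$, such that for all $n\ge1$, all $Q\in\mathcal Q(m,L)$ and all delays in $[0,\bar D]$, the solutions of (3) satisfy*

$$\Psi(t)^{1/2}\le Ce^{-\lambda t}\Psi(0)^{1/2}+C\sup_{[0,t]}|d| . \tag{4}$$

*(ii) Let $n\ge2$ and $D_1=D_2>D^*$, the other delays being arbitrary. There is a smooth $Q\in\mathcal Q(m,L)$, quadratic near $\theta^*$, such that for all sufficiently large $c$, system (3) with $d=0$ has a periodic solution with $|x(t)|\equiv R>0$.*

*Proof.* Steps 1–6 prove (i), and Step 7 proves (ii).

### Step 1: Normalization and constants

Put $b=L-m$. Then $\rho$ is the positive root of $\rho^2=b(\rho+L)$, and $\rho>L$ exactly when $L>2m$. Since $D^*\to\infty$ as $L\downarrow2m$, and the class grows with $L$, it suffices to treat $L>2m$.

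Rescaling time, we may assume $\rho=1$. Then

$$b=\frac1{1+L},\qquad L_0:=\frac{\sqrt5-1}2<L<1,\qquad \frac12<b<L_0,\qquad D^*=\frac{\alpha_*}{\sin\alpha_*},$$

where $\alpha_*=\arccos(-L)$. Define

$$q=\frac{1+2L}{L+D^*},\quad \nu=bq,\quad k=1-b+q,\quad r=\frac{L+m}b=2L^2+2L-1,$$

$$g=k+3b,\quad \gamma=3-\frac kb,\quad \Theta=\frac{b^2g^2}{1+\nu},\quad \beta=\frac{2qD^{*2}}{4\pi^2-\alpha_*^2},\quad \Lambda=\frac{(1+L)q}{1-L}.$$

These are functions of $L$ alone. We need four inequalities:

$$12L^2-\gamma^2\ge\tfrac83r, \tag{5}$$

$$12(1+\nu)-g^2\ge7, \tag{6}$$

$$qD^{*2}\le3(D^*-1), \tag{7}$$

$$\Theta+\beta\le\tfrac83\ \text{ if }L\le0.9,\qquad b^2g^2\le\tfrac83(0.45+\nu)\ \text{ if }L\ge0.9 . \tag{8}$$

First we record monotonicity in $L$.

- We have $dD^*/dL=(1+LD^*)/(1-L^2)\ge D^*$. Hence $dq/dL$, which has the sign of $2D^*-1-(1+2L)\,dD^*/dL$, is negative. So $q$ and $\nu$ decrease.
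- The quantity $\Theta=(b+2b^2+\nu)^2/(1+\nu)$ increases with $b$ and with $\nu$, so it decreases with $L$.
- The expression $(1+2L)D^{*2}/(L+D^*)$ increases in each of $L$ and $D^*$, so $\beta$ increases.
- The quantity $\Lambda=(1+L)(1+2L)/[L(1-L)+\alpha_*\cot(\alpha_*/2)]$ increases.

The following values are accurate to $10^{-3}$.

| $L$ | $D^*$ | $q$ | $\nu$ | $\Theta$ | $\beta$ | $\Lambda$ |
|---|---|---|---|---|---|---|
| $L_0$ | 2.846 | 0.646 | 0.399 | 2.267 | 0.303 | 2.735 |
| 0.7 | 3.285 | 0.602 | 0.354 | 1.973 | 0.383 | 3.413 |
| 0.8 | 4.163 | 0.524 | 0.291 | 1.660 | 0.546 | 4.714 |
| 0.9 | 6.173 | 0.396 | 0.208 | 1.374 | 0.936 | 7.522 |

In particular, $0<q<0.65$ and $0<k<1.15$.

Inequality (5) is equivalent to $\gamma^2\le4L^2+\frac83(1-L)^2$. Here

$$0<\gamma=3-L-(1+L)q=2L+(3-\Lambda)(1-L).$$

For $L\ge0.7$ this gives $\gamma\le2L$. For $L\le0.7$ we have $\gamma\le2L+0.27(1-L)$ and $L\le\frac73(1-L)$, so $\gamma^2\le4L^2+2.6(1-L)^2$.

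The left side of (6) equals $12-(1+2b)^2+q(8b-2-q)$. This is at least $7$, because $1+2b<\sqrt5$ and $8b-2>2>q$.

Inequality (7) is equivalent to $1/D^*+L(1+L)/\alpha_*^2\le2/3$. Since $\alpha_*\ge\pi/2+L$, the left side is at most $0.352+2/(1+\pi/2)^2<0.66$.

On the three intervals of the table, monotonicity bounds $\Theta+\beta$ by $2.66$, $2.53$ and $2.60$. For $L\ge0.9$ we have $bg\le1.081+\nu$ and $\nu\le0.21$, so $b^2g^2\le1.2+\frac83\nu$. This proves (8).

### Step 2: An integral quadratic constraint

Let $h(x)=\frac L2|x|^2-f(x)$, so that $0\le\nabla^2h\le bI$. Set

$$p=x-x^D,\qquad v=\nabla h(x^D),\qquad w=\nabla^2h(x^D)\,p . \tag{9}$$

Then (3) becomes

$$\epsilon\ddot x+\dot x+Lx=v+w+d . \tag{10}$$

For arbitrary $x,v\in H^1(\mathbb R)$ and $w\in\mathcal L_2(\mathbb R)$, with $p=x-x^D$, define

$$
\begin{aligned}
\mathcal J(x;v,w)=\int_{\mathbb R}\Big[&(w-k\dot v)\cdot(bp-w)+3\dot v\cdot(b\dot x^D-\dot v)+(r-1)\,v\cdot(bx^D-v)\\
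&+\nu\,(\dot v\cdot p-w\cdot\dot x^D)+(1-k-\nu)\,v\cdot\dot x^D\Big]dt .
\end{aligned}\tag{11}
$$

We claim that $\mathcal J\ge0$ whenever $v$ and $w$ are given by (9). Write $P=\nabla^2h(x^D)$ and $\Sigma=P(bI-P)\ge0$. Then $w=Pp$ and $\dot v=P\dot x^D$.

- The first two terms add up to $p^T\Sigma p-k\,p^T\Sigma\dot x^D+3(\dot x^D)^T\Sigma\dot x^D$. This is nonnegative because $k^2\le12$.
- The third term is nonnegative because $r\ge1$ and $v=\bar Px^D$, where $0\le\bar P=\int_0^1\nabla^2h(\tau x^D)\,d\tau\le bI$.
- The fourth term vanishes because $P$ is symmetric.
- The fifth term is a multiple of $\frac d{dt}h(x^D)$ and integrates to zero.

### Step 3: The frequency-domain form

Let $\Omega\in\mathbb R$, $D\in[0,\bar D]$ and $(v,w)\in\mathbb C^2$. Denote by $\Phi_\epsilon$ the Hermitian form obtained from the integrand of (11) by setting

$$x=\frac{v+w}{L+j\Omega-\epsilon\Omega^2},\qquad x^D=e^{-j\Omega D}x,\qquad \frac d{dt}=j\Omega .$$

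In this step and the next, we show that $\Phi_0$ is negative definite. By conjugation we may take $\Omega\ge0$. Put $s=\Omega^2$ and $\alpha=\Omega D$.

If $x=0$, then $w=-v$ and $\Phi_0=-(r+3s)|v|^2$. Otherwise, scale so that $x^D=1$. Then $x=e^{j\alpha}$ and $w=G-v$, where $G=(L+j\Omega)e^{j\alpha}$. Collecting powers of $v$ gives

$$\Phi_0=-\Gamma_0+v\cdot\ell-(r+3s)|v|^2,$$

with

$$
\begin{aligned}
\Gamma_0&=s+Lm+b\operatorname{Re}G+\nu\Omega\operatorname{Im}G,\\
\ell&=\big[rb+ks+j(2-\nu-km)\Omega\big]e^{j\alpha}+b(r+3s)+j(1+\nu-k-kb)\Omega .
\end{aligned}
$$

It therefore suffices to prove

$$\Gamma:=4(r+3s)\Gamma_0-|\ell|^2>0 .$$

At $\Omega=0$ we have $\Gamma=4r(L^2-rb^2)=4rm^2>0$.

Now let $\Omega>0$ and $\alpha\notin2\pi\mathbb Z$. Put $X=\Omega\cot(\alpha/2)$, so that $e^{j\alpha}=(X+j\Omega)/(X-j\Omega)$ and

$$(X^2+s)\,G=L(X^2-s)-2sX+j\Omega\,(X^2-s+2LX).$$

With $s_*=1-L^2$ and $\chi=b(D^*-1)/2$, introduce

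$$\xi=X-(1-L),\qquad\delta=s-s_*,\qquad\psi=\xi-b\delta=X-bs,\qquad\zeta=\xi+\chi\delta .$$

Using $bL=1-b$, $\nu(1+2\chi)=1-b^2L^2$ and the definition of $k$, expansion gives

$$
\begin{aligned}
(X^2+s)\,\Gamma_0&=L^2\psi^2+s\big[(1+\nu)\xi^2+2\nu\zeta\big],\\
(X-j\Omega)\,\ell&=2rb\,\psi+gs\,\xi+j\gamma\Omega\,\psi .
\end{aligned}
$$

Consequently,

$$(X^2+s)\,\Gamma=4rm^2\psi^2+rs\,T_1+s^2T_2, \tag{12}$$

where

$$
\begin{aligned}
T_1&=\frac{12L^2-\gamma^2}r\,\psi^2-4bg\,\psi\xi+4(1+\nu)\xi^2+8\nu\zeta,\\
T_2&=\big[12(1+\nu)-g^2\big]\xi^2+24\nu\zeta .
\end{aligned}
$$

### Step 4: Using the bound on the delay

We claim that $\alpha\le D^*\Omega$ implies

$$8\nu\zeta\ge-\min\{\beta\psi^2,\ 2.2\,\xi^2\}. \tag{13}$$

Only the case $\zeta<0$ needs proof. Let $s_l=(2\pi l/D^*)^2$ and $\delta_l=s_l-s_*$, so that $\delta_1=(4\pi^2-\alpha_*^2)/D^{*2}$. The partial fraction expansion of the cotangent gives, for $0<s<s_1$,

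$$Y(s):=\sqrt s\,\cot\frac{D^*\sqrt s}2=\frac2{D^*}-\frac4{D^*}\sum_{l\ge1}\frac s{s_l-s}.$$

Direct evaluation gives $Y(s_*)=1-L$ and $Y'(s_*)=-\chi$. Thus the positive numbers $\chi_l=4s_l/(D^*\delta_l^2)$ sum to $\chi$.

If $\delta<\delta_1$, then $0<\alpha\le D^*\Omega<2\pi$, so $X\ge Y(s)$. Hence

$$\xi\ge Y(s)-Y(s_*)=-\sum_{l\ge1}\frac{\chi_l\,\delta}{1-\delta/\delta_l}\ge-\frac{\chi\,\delta}{1-\delta/\delta_1}. \tag{14}$$

This yields $\zeta\ge\xi\delta/\delta_1$. The same inequality holds when $\delta\ge\delta_1$, because $\zeta<0$ then forces $\xi<0$.

It follows that $\xi\delta<0$. So $|\psi|=|\xi|+b|\delta|$ and $|\xi\delta|\le\psi^2/(4b)$, which gives $8\nu\zeta\ge-\beta\psi^2$.

Next, $\chi|\delta|\le\frac43|\xi|$. For $\delta>0$ this follows from $\zeta<0$. For $\delta<0$ it follows from (14) and $|\delta|/\delta_1\le s_*/\delta_1\le\frac13$. By (7),

$$-8\nu\zeta\le\frac{32\nu}{3\chi\delta_1}\,\xi^2=\frac{64\,qD^{*2}}{3(D^*-1)(4\pi^2-\alpha_*^2)}\,\xi^2\le\frac{64}{3\pi^2}\,\xi^2\le2.2\,\xi^2 .$$

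This proves (13).

Now (6) and (13) give $T_2\ge0.4\,\xi^2$. By (5) and (13), $T_1$ is bounded below by each of

$$\big(\tfrac83-\beta\big)\psi^2-4bg\,\psi\xi+4(1+\nu)\xi^2,\qquad \tfrac83\psi^2-4bg\,\psi\xi+4(0.45+\nu)\xi^2 .$$

By (8), at least one of these forms is positive semidefinite. Therefore (12) gives

$$(X^2+s)\,\Gamma\ge4rm^2\psi^2+0.4\,s^2\xi^2 . \tag{15}$$

The right side vanishes only if $\Omega=\sin\alpha_*$ and $\alpha\equiv\alpha_*\pmod{2\pi}$. This is impossible, since then $0\le\alpha<D^*\sin\alpha_*=\alpha_*$.

It remains to treat $\Omega>0$ with $\alpha\in2\pi\mathbb Z$. Inequality (15) holds for every real $X$ with $\zeta\ge0$. Dividing by $X^2$ and letting $X\to+\infty$ gives $\Gamma\ge4rm^2$ at $e^{j\alpha}=1$. Thus $\Phi_0$ is negative definite in all cases.

### Step 5: Uniformity in the frequency and the filter

Put $z=j\Omega e^{-j\Omega D}/(L+j\Omega-\epsilon\Omega^2)$. Then $|z|\le1$ and $|x|\le|v+w|/|\Omega|$. As $|\Omega|\to\infty$, uniformly in $D$ and $\epsilon\ge0$,

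$$\Phi_\epsilon=-3|\dot v|^2+\dot v\cdot(k+3bz)w-(1+\nu\operatorname{Re}z)|w|^2+O(|\Omega|^{-1})\big(|\dot v|^2+|w|^2\big).$$

The leading part is uniformly negative definite, because

$$|k+3bz|^2-12\nu\operatorname{Re}z\le k^2+9b^2+6b\,|1-b-q|<7<12 .$$

On bounded frequency intervals we use Step 4, continuity and compactness. We obtain $\mu,\epsilon^*>0$, depending only on $L$ and $\bar D$, such that

$$\Phi_\epsilon\le-\mu\big[(1+\Omega^2)|v|^2+|w|^2\big] \tag{16}$$

for all $\Omega\in\mathbb R$, $D\in[0,\bar D]$ and $\epsilon\in[0,\epsilon^*]$. Set $c^*=1/\epsilon^*$.

The coefficients in (11) do not depend on $D$. This is what allows each channel to have its own delay.

### Step 6: Exponential stability

Fix $c\ge c^*$. Constants in this step depend only on $(L,\bar D,c)$. We first show that every solution with $d\in\mathcal L_2$ and $x\in H^1(0,\infty)$ satisfies

$$\sup_{t\ge0}\Psi(t)+\int_0^\infty\Psi\,dt\le C_1\mathcal E^2,\qquad\mathcal E^2:=\Psi(0)+\|d\|^2 . \tag{17}$$

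Extend each $x_i$ linearly to zero on $[-D_i-1,-D_i]$, and by zero before that. Define $v$ and $w$ on $\mathbb R$ by (9). Let $x^0$ be the response from rest of the stable system

$$\epsilon\ddot x^0+\dot x^0+Lx^0=v+w .$$

The $H^1(-\infty,0)$ norms of $x$ and $x^0$ are $O(\mathcal E)$, and so are $x^0(0)$ and $\dot x^0(0)$. For $t>0$, the difference $x-x^0$ solves the same stable system with input $d$. Hence $\|x-x^0\|_{H^1(\mathbb R)}=O(\mathcal E)$.

Let $\mathcal N^2=\|v\|_{H^1}^2+\|w\|^2$. Parseval's identity and (16), applied to channel $i$ with $D=D_i$, give $\mathcal J(x^0;v,w)\le-\mu\mathcal N^2$. Since $\mathcal J$ is affine in its first argument, Step 2 yields

$$0\le\mathcal J(x;v,w)\le-\mu\mathcal N^2+O(\mathcal E)\,\mathcal N .$$

So $\mathcal N=O(\mathcal E)$, and (17) follows from (10).

We now remove the assumption $x\in H^1$ by the homotopy of [12]. Replace $h$ by $\sigma h$, with $\sigma\in[0,1]$; the constant $C_1$ can be chosen independently of $\sigma$. Call $\sigma$ *good* if all solutions with $d\in\mathcal L_2$ lie in $H^1(0,\infty)$. The value $\sigma=0$ is good.

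If $\sigma$ is good, then (17) holds on every interval $[0,T]$, by causality. A solution for $\sigma'$ is a solution for $\sigma$ with the input $d+(\sigma'-\sigma)(v+w)$, and $|v+w|^2\le C_2\Psi$. Thus

$$\int_0^T\Psi\,dt\le2C_1\mathcal E^2+2C_1C_2(\sigma'-\sigma)^2\int_0^T\Psi\,dt .$$

Every $\sigma'\in[0,1]$ with $4C_1C_2(\sigma'-\sigma)^2\le1$ is therefore good. After finitely many steps, $\sigma=1$ is good.

Applying (17) on $[t,T]$ gives $\Psi(T)\le C_1\Psi(t)+C_1\int_0^T|d|^2$. Integrating over $t\in[0,T]$ and using (17) again,

$$T\,\Psi(T)\le C_1^2\,\Psi(0)+(C_1^2+C_1T)\int_0^T|d|^2\,dt .$$

Take $T=2C_1^2$, iterate, and use (17) between multiples of $T$. This proves (4).

### Step 7: Periodic solutions beyond the margin

We return to the original time scale. By continuity, there is $B\in(2m,L)$ with $D^*(m,B)<D_1$. Choose a smooth function $\varphi$ on $[0,\infty)$ with

$$\varphi(0)=\varphi'(0)=0,\quad m\le\varphi''\le L,\quad\varphi''=L\text{ near }0,\quad\varphi'(1)=B,\quad\varphi''(1)=m .$$

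This is possible because $m<B<L$. Let $f(x)=\varphi(|x|)$. At radius $R$, its Hessian has the radial eigenvalue $A_R=\varphi''(R)$ and the tangential eigenvalue $B_R=\varphi'(R)/R$. Both lie in $[m,L]$, so the corresponding $Q$ belongs to $\mathcal Q(m,L)$.

Try $x_1+jx_2=Re^{j\Omega t}$, with the other coordinates zero, and put $\alpha=\Omega D_1$. Equation (3) with $d=0$ reduces to

$$(B_R-\epsilon\Omega^2+j\Omega)\,e^{j\alpha}=-(B_R-A_R)(1-\cos\alpha). \tag{18}$$

The phase $\Omega D_1+\arg(B_R-\epsilon\Omega^2+j\Omega)$ increases strictly from $0$ to $\infty$ with $\Omega$. It equals $\pi$ at a unique $\Omega(R,\epsilon)>0$, which is continuous in $(R,\epsilon)$. At this frequency, (18) is equivalent to

$$F(R,\epsilon):=(B_R-A_R)(1-\cos\alpha)-|B_R-\epsilon\Omega^2+j\Omega|=0 .$$

For small $R$ we have $A_R=B_R$, so $F<0$.

At $(R,\epsilon)=(1,0)$, put $\varrho=\sqrt{B^2+\Omega^2}$. The phase condition gives

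$$\cos\alpha=-\frac B\varrho,\qquad D_1=\frac{\arccos(-B/\varrho)}{\sqrt{\varrho^2-B^2}} .$$

The last expression decreases with $\varrho$. Since $D_1>D^*(m,B)$, the number $\varrho$ lies below the positive root of $\rho^2=(B-m)(\rho+B)$. Hence

$$F(1,0)=(B-m)(1+B/\varrho)-\varrho>0 .$$

So $F(1,\epsilon)>0$ for all small $\epsilon$, and $F(\cdot,\epsilon)$ has a zero in $(0,1)$. ∎

*Remark 1.* Adding a period to $D_2$ leaves the orbit of Step 7 unchanged, so the failure also occurs with unequal delays. Moreover, solutions depend continuously on the delays. Hence the uniform estimate (4) fails for every $\bar D>D^*$, even if only pairwise distinct delays are admitted. This is consistent with the local analysis of the averaged loop in [7], since the optimum remains locally exponentially stable for (3).

We now return to the stochastic loop. Initial data are deterministic, and the events below include existence of the solution.

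**Theorem 2.** *Consider the closed loop (2), with $x=K^{-1/2}(\hat\theta-\theta^*)$.*

*(i) Assume the conditions of Theorem 1(i). For each $Q$ and $R_0>0$ there are $a^*,C'>0$ such that, whenever $0<a\le a^*$ and $\Psi(0)\le R_0^2$,*

$$\lim_{\omega\to\infty}\mathbb P\Big\{|x(t)|\le Ce^{-\lambda t}\Psi(0)^{1/2}+C'a^2\ \ \forall t\in[0,T]\Big\}=1\quad\text{for every }T. \tag{19}$$

*(ii) Assume the conditions of Theorem 1(ii), and start on the periodic solution. For every $T$ and all sufficiently small $a>0$,*

$$\lim_{\omega\to\infty}\mathbb P\big\{|x(t)|\ge R/2\ \ \forall t\in[0,T]\big\}=1 .$$

*In particular, the conclusion of (i) fails for every choice of $C,C',\lambda,a^*$.*

*Proof.* We first justify averaging for fixed $a$.

Because the channels are independent, $(W^i_{\omega(t-D_i)}\bmod2\pi)_{i\le n}$ is a Brownian motion on the torus, run at speed $\omega$. Its transition law over time $t$ is within $O(e^{-\omega t/2})$ of the uniform law in total variation.

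For $\kappa\in\mathbb Z^n\setminus\{0\}$, let $Z(t)=e^{j\kappa^T\eta^D(t)}$. Under the uniform law, its mean has modulus $\prod_i|J_0(\kappa_i\omega\pi)|$, where $J_0$ is the Bessel function. This tends to zero as $\omega\to\infty$. By the Markov property, $\mathbb E\{Z(t)\overline{Z(\tau)}\}\to0$ for $t\ne\tau$. For continuous $\phi$, the integral $\int_0^t\phi Z\,d\tau$ therefore tends to zero in mean square. These integrals are uniformly Lipschitz in $t$, so their supremum over $[0,T]$ tends to zero in probability.

Suppose the averaged solution exists on $[0,T]$. Along it, the difference between the vector field of (2) and its average is continuous in $(t,\eta)$, periodic in $\eta$, and has zero mean in $\eta$. By Fejér's theorem, it is a uniform limit of finite sums of terms $\phi(t)e^{j\kappa^T\eta}$ with $\kappa\ne0$. Its integral along $\eta^D$ thus tends to zero in probability, uniformly on $[0,T]$.

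Apply Gronwall's inequality until the true and averaged solutions first differ by $1$. It shows that $(\hat\theta,U)$ converges to the averaged solution in probability, uniformly on $[0,T]$.

For (i), the averaged solution obeys (3) with $|d|\le C''a^2$ as long as $\Psi^{1/2}\le CR_0+1$. If $a\le1$ and $CC''a^2<1$, estimate (4) shows that it never leaves this set. Then (19) holds with $C'=CC''+1$.

For (ii), Gronwall's inequality shows that the averaged solution tends to the periodic one, uniformly on $[0,T]$, as $a\to0$. This gives the stated limit. To contradict (19), choose $T$ with $Ce^{-\lambda T}\Psi(0)^{1/2}<R/4$, and then a small $a$ with $C'a^2<R/4$. ∎

## V. Numerical Comparison

To measure what the predictor gains, we need the margin of the uncompensated fast-filter loop $\dot x=-\nabla f(x^D)$. It equals $\pi/(2L)$, by the classical Popov argument [15], which we recall for distinct delays.

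Normalize $L=1$. At delay $\pi/2$, the function $f=\frac12|x|^2$ gives periodic solutions. For delays at most $\bar D<\pi/2$, let $u=\nabla f(x^D)$ on $[0,T]$ and $u=0$ elsewhere. Then

$$u\cdot x^D\ge|u|^2,\qquad\int_0^Tu\cdot x\,dt\le\tfrac12|x(0)|^2,\qquad\int_0^Tu\cdot\dot x^D\,dt\ge-f(x^D(0)).$$

For $t\in[D_i,T]$ we also have $x_i^D-x_i=\int_{t-D_i}^tu_i\,d\tau$ and $\dot x_i^D=-u_i^D$. By Parseval's identity,

$$\sum_i\int_{\mathbb R}\Big[1+\frac2\pi\cos\Omega D_i-\frac{\sin\Omega D_i}\Omega\Big]|\hat u_i(\Omega)|^2\,d\Omega$$

is bounded above independently of $T$.

The bracket is at least $(1-2\bar D/\pi)(1-2/\pi)$, because

$$\frac\pi2\,\frac{\sin\alpha}\alpha\le1+\frac2\pi\cos\alpha\qquad(\alpha>0).$$

This inequality is immediate for $\alpha\ge\pi$. On $[0,\pi]$, the function $\alpha-\frac\pi2\sin\alpha/(1+\frac2\pi\cos\alpha)$ vanishes at $0$ and $\pi/2$. Its derivative has the sign of $\cos\alpha\,(\frac4{\pi^2}\cos\alpha+\frac4\pi-\frac\pi2)$, which is successively $+,-,+$, with the last change at $\pi/2$. So the function is nonnegative.

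Thus $\nabla f(x^D)\in\mathcal L_2$. It follows that $x,\dot x\in\mathcal L_2$ and $x\to0$.

Evaluating (1) now gives the following comparison.

| $L/m$ | $\le2$ | 2.1 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $LD^*$ | $\infty$ | 11.42 | 3.674 | 2.505 | 2.058 | 1.759 |
| Ratio to the uncompensated margin | $\infty$ | 7.27 | 2.34 | 1.59 | 1.31 | 1.12 |

The example in [7] uses $K=0.005I$ and a Hessian with eigenvalues $-(3\pm\sqrt5)$. For non-quadratic maps with the same curvature bounds, $L/m\approx6.85$ and $D^*\approx85.5$, against $60.0$ without the predictor. The largest delay in that example is $100$. Reducing the gain to $0.0042I$ covers all such maps and all delays up to $100$, while the original gain does not.

## VI. Conclusion

We determined the exact delay margin of the simplified extremum-seeking predictor on strongly concave maps with distinct input delays. Globally, the predictor tolerates arbitrarily long delays precisely when the curvature bounds differ by a factor of at most two. For poorly conditioned classes, its worst-case advantage over no compensation falls to 12%. Since $D^*$ scales inversely with the gain, formula (1) also gives the exact threshold for a scalar gain under a prescribed delay bound.

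Some questions remain. For a single input, Theorem 1(i) shows that the margin is at least $D^*$, but the rotating counterexample is unavailable and we have not determined the exact value. We have not studied whether the periodic orbits attract nearby solutions, or how the margin changes for a slow filter. Finally, Theorem 2 makes no claim about the stochastic loop on an infinite horizon at fixed $\omega$.

## References

[1] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, pp. 595–601, 2000.

[2] Y. Tan, D. Nešić, and I. Mareels, "On non-local stability properties of extremum seeking control," *Automatica*, vol. 42, pp. 889–903, 2006.

[3] S.-J. Liu and M. Krstić, *Stochastic Averaging and Stochastic Extremum Seeking*. Springer, 2012.

[4] T. R. Oliveira, M. Krstić, and D. Tsubakino, "Extremum seeking for static maps with delays," *IEEE Trans. Autom. Control*, vol. 62, pp. 1911–1926, 2017.

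[5] T. R. Oliveira, D. Tsubakino, and M. Krstić, "A simplified multivariable gradient extremum seeking for distinct input delays with delay-independent convergence rates," in *Proc. American Control Conference*, 2020, pp. 608–613.

[6] Z. Artstein, "Linear systems with delayed controls: A reduction," *IEEE Trans. Autom. Control*, vol. 27, pp. 869–879, 1982.

[7] P. C. S. Silva, P. C. Pellanda, and T. R. Oliveira, "Gradient-based stochastic extremum-seeking control for multivariable systems with distinct input delays," arXiv:2411.10580, 2024.

[8] M. Malisoff and M. Krstić, "Multivariable extremum seeking with distinct delays using a one-stage sequential predictor," *Automatica*, vol. 129, 109462, 2021.

[9] X. Yang and E. Fridman, "Extremum seeking in the presence of large delays via time-delay approach to averaging," arXiv:2310.09474, 2023.

[10] A. Jbara, E. Fridman, and X. Yang, "Extremum seeking of static maps in the presence of unknown large time-varying delays," arXiv:2604.04754, 2026.

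[11] J. Li, Y. Zhu, and H. Su, "On delay-robustness of extremum seeking of nonlinear static maps with small disturbance," arXiv:2609.16523, 2026.

[12] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, pp. 819–830, 1997.

[13] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, pp. 57–95, 2016.

[14] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444, 2026.

[15] K. S. Narendra and J. H. Taylor, *Frequency Domain Criteria for Absolute Stability*. Academic Press, 1973.

[16] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[17] S. Zheng et al., "Asynchronous stochastic gradient descent with delay compensation," in *Proc. International Conference on Machine Learning*, 2017.
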